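# Detailed balance of channel gating sets a speed limit on nerve impulses in the cable model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voltage-gated channel draws the work needed to open it from the signal that it amplifies. We show that this limits the speed of nerve conduction. We use the mean-field cable equation, with gating currents, for independent ohmic channels whose gating obeys detailed balance. For any number of channel types and states, any rates and any densities, a local stimulus spreads along a uniform axon no faster than $\sqrt{D\Gamma}$, where $\Gamma=\gamma W^2/16k_BT$. Here $D$ is the cable diffusivity, $\gamma$ is the largest single-channel conductance, and $W$ is the spread of reversal potentials. The constant is sharp, although the axons we use to approach it are unstable at rest. For membranes with a long resting time constant $\tau$, the largest speed of a steady impulse with a steep leading edge is asymptotically between $1$ and $8/7$ times $\sqrt{D\Gamma/\ln\Gamma\tau}$. A leak and one instantaneous two-state channel reach the lower value with a stable resting state. In an isopotential patch, $\Gamma$ still limits amplification when channel noise and Johnson–Nyquist noise are included. Our general bound also covers myelinated axons, where representative parameters give a least mean delay of about 2 μs per node.

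## I. Introduction

Physical limits are most useful when they hold for every mechanism that evolution might have found. Berg and Purcell sought such a limit for chemical sensing [1]. Betancourt and Machta recently took up the electrical analogue [2], building on Ref. [3]. They calculated how ionic fluctuations limit a channel that measures nearby charge, and suggested that conduction at the nodes of Ranvier operates close to this limit. They left open how thermal fluctuations constrain conduction itself. They also noted that a different sensor might evade their bound, and that channels must supply current as well as sense voltage.

These two tasks compete. A channel can overcome its thermal fluctuations only by moving gating charge, and this charge loads the membrane. Hodgkin [4] and Adrian [5] recognized that the load makes conduction velocity maximal at a finite density of sodium channels. Later work refined their calculation [6–9]. These studies assume a particular model of the channel, so they cannot say whether a different channel could conduct much faster. Related work has studied the energy needed to trigger a spike [10] and the reliability of biochemical waves [11].

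Here we optimize over all independent ohmic channels that obey detailed balance. We first show that conduction in the cable model has a finite speed limit, even when gating is infinitely fast and channels are arbitrarily dense. We next consider membranes that leak little at rest, and find the fastest steady impulse to within a factor $8/7$. Finally, we show for a single patch that noise does not lift the limit on amplification.

Our tools are classical: relative entropy for master equations [12], exponentially weighted energies [13], Hoeffding's lemma [14] and phase-plane analysis [15]. To our knowledge, the limits obtained from them are new. All proofs are in the Supplemental Material.

## II. Dynamics of channels on a cable

We model the axon as a cable with axial resistance $r(x)$ and capacitance $c(x)$ per unit length. Both may vary with position, as they do in a myelinated fiber. A uniform axon has diffusivity $D=1/rc$. The voltage $V$ is measured from rest, and $\beta=1/k_BT$.

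The membrane contains finitely many types of channel, each with finitely many states. We label the states of all types by $i$. State $i$ has a fixed gating charge $q_i$, conductance $\gamma_i$ and reversal potential $E_i$. Its number per unit length is $n_i(x,t)$, with resting value $n_i^0(x)$. A leak is a channel with one state. The dynamics are

$$\partial_t\Big(cV+\sum_i q_in_i\Big)=\partial_x\big(r^{-1}\partial_xV\big)+\sum_i\gamma_in_i(E_i-V),\tag{1}$$

$$\partial_tn_i=\sum_j\big[k_{ji}(V)n_j-k_{ij}(V)n_i\big],\tag{2}$$

where transitions connect states of the same type. We make three assumptions.

1. Gating obeys detailed balance: $n_i^0e^{\beta q_iV}k_{ij}(V)=n_j^0e^{\beta q_jV}k_{ji}(V)$.
2. The resting currents cancel at each $x$: $\sum_i\gamma_in_i^0E_i=0$.
3. Every $\gamma_i$ lies in $[0,\gamma]$, and the $E_i$ lie in an interval of length $W$ containing zero.

Charges, densities and rate functions are otherwise arbitrary. We also allow *instantaneous* types, whose states are always occupied in proportion to $n_i^0e^{\beta q_iV}$.

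The resting conductance is $G=\sum_i\gamma_in_i^0$. We say that the resting time constant is at least $\tau$ if $G\le c/\tau$ everywhere.

We measure a disturbance by its free energy per unit length,

$$F=\tfrac12cV^2+\Phi,\qquad \Phi=k_BT\sum_i\Big[n_i\ln\frac{n_i}{n_i^0}-n_i+n_i^0\Big]\ge0.\tag{3}$$

The first term is stored in the membrane and the second in the channels. Detailed balance implies

$$\partial_tF\le V\partial_x\big(r^{-1}\partial_xV\big)+P,\qquad P=V\sum_i\gamma_in_i(E_i-V).\tag{4}$$

The gating rates do not appear in this inequality.

## III. Physical limits on conduction

An open channel contributes at most $\gamma W^2/4$ to the power $P$. Opening it against thermal fluctuations takes work of order $k_BT$ or more. The ratio of these quantities suggests a largest rate of amplification. The correct rate is

$$\Gamma:=\frac{\gamma W^2}{16\,k_BT}.\tag{5}$$

To describe propagation, define the electrical distance $\Lambda(x)=\int_0^x\sqrt{rc}\,dy$.

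**Theorem 1 (speed limit).** *Under assumptions 1–3, let the axon be at rest in $x>0$ at time zero. Allow any stimulus in $x\le0$, and let $A$ bound the initial free energy plus the positive work done by the stimulus. Then, for $x,t\ge0$,*

$$\int_x^\infty F(y,t)\,dy\le A\exp\Big[2\lambda t-2\sqrt{\lambda-\mu}\,\Lambda(x)\Big]\tag{6}$$

*for each of the following choices, provided $\mu\le\lambda$.*

*(a) $\lambda=\Gamma$ and $\mu=0$.*

*(b) $\lambda=2\Gamma/\ell$ and $\mu=4e^\ell/\ell\tau$ for any $\ell>0$, if the resting time constant is at least $\tau$.*

*(c) Any $\lambda>0$ and $\mu=\omega_\nu^2/\lambda$, where $\omega_\nu^2=\sup_x\beta\nu\Delta^2/16c$. Here $\nu$ is the density of gated channels, and $\Delta$ is the largest difference in $\gamma_iE_i$ between two states of one channel.*

By part (a), an impulse carrying free energy $B$ cannot have passed $x$ before the time

$$t=\frac{\Lambda(x)}{\sqrt\Gamma}-\frac{1}{2\Gamma}\ln\frac AB .\tag{7}$$

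A stronger stimulus therefore gains only a logarithmic head start. On a uniform axon, the speed over long distances obeys

$$v\le\sqrt{D\Gamma}=\frac W4\sqrt{\frac{\gamma D}{k_BT}}.\tag{8}$$

In a myelinated fiber, an internode of length $l$ has charging time $t_{RC}=rcl^2$. The mean delay per node along a long fiber is then at least $\sqrt{t_{RC}/\Gamma}$, however many channels the nodes contain.

Part (b) lowers the limit for membranes that leak little at rest. Write

$$L=\ln\Gamma\tau,\qquad v_\tau=\sqrt{D\Gamma/L}.\tag{9}$$

Equation (6) bounds the speed by $\lambda\sqrt{D/(\lambda-\mu)}$, so

$$v^2\le\frac{2D\Gamma}{\ell\,(1-2e^\ell/\Gamma\tau)}\qquad(2e^\ell<\Gamma\tau).\tag{10}$$

Choosing $\ell=L-\ln L$ gives $v\le(\sqrt2+o(1))\,v_\tau$ as $\Gamma\tau\to\infty$.

Part (c) applies when channels are scarce. With $\lambda=\sqrt3\,\omega_\nu$ it gives $v^2\le\tfrac{3\sqrt3}{2}D\omega_\nu$. In an isolated patch, the same proof gives $F(t)\le F(0)e^{2\omega_\nu t}$. Amplifying $\sqrt F$ at a rate $\omega$ therefore requires

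$$\nu\ge 16\,c\,k_BT\,\omega^2/\Delta^2 .\tag{11}$$

Betancourt and Machta found a density quadratic in frequency for the averaging of shot noise [2]. Equation (11) has the same scaling with a different coefficient, and it needs no model of how the channel reads the field.

## IV. The fastest axon

We now ask how closely a uniform axon can approach these limits. We fix $r$, $c$, $\gamma$, $W$ and $T$, and vary everything else.

A *steady impulse* is a bounded solution with $V\not\equiv0$ that depends only on $\xi=t-x/v$ and has a steep leading edge:

$$V,\ \ V',\ \ \sqrt\Phi=o\big(e^{v^2\xi/2D}\big)\qquad\text{as }\xi\to-\infty.\tag{12}$$

It may be a pulse or a front. The passively charged foot of an action potential grows as $e^{v^2\xi/D}$, twice the required exponent. The condition excludes waves that appear fast because a shallow disturbance was laid along the axon in advance.

Let $v^*(\tau)$ be the supremum of the speeds of steady impulses, over all uniform axons that satisfy assumptions 1–3 and have resting time constant at least $\tau$.

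**Theorem 2 (optimal designs).**

*(a) For every $v<\sqrt{D\Gamma}$ there is an axon in which a localized stimulus spreads at speed at least $v$. It has two types of instantaneous two-state channel and an unstable resting state.*

*(b) As $\Gamma\tau\to\infty$,*

$$1-o(1)\ \le\ \frac{v^*(\tau)}{v_\tau}\ \le\ \frac87+o(1).\tag{13}$$

*The lower bound is reached by a front in an axon with a linearly stable resting state. That axon contains only a leak and one type of instantaneous two-state channel.*

Part (a) shows that the constant 16 in Eq. (5) cannot be improved. Part (b) shows that elaborate gating gains little. For steady impulses in this limit, no combination of states, types and rates beats a two-state channel by more than 15%.

The two-state channel is explicit. Let $E$ be its reversal potential and let $M\sim L$ be its opening energy at rest, in units of $k_BT$. Its half-activation voltage, gating charge and density are

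$$V_{1/2}=\frac E4,\qquad q=\frac{4Mk_BT}{E},\qquad \nu=\frac{cE^2}{8Mk_BT}.\tag{14}$$

## V. Discrete channels and Johnson–Nyquist noise

Equations (1) and (2) average over fluctuations. We now restore them for an isopotential patch with capacitance $C$ and $N$ channels in states $i_1,\dots,i_N$. Between gating events,

$$C\,dV=(J-gV)\,dt+\sqrt{2k_BTg}\;dB_t,\qquad g=\sum_{a=1}^N\gamma_{i_a},\quad J=\sum_{a=1}^N\gamma_{i_a}E_{i_a},\tag{15}$$

where $B_t$ is Brownian motion. A transition $i\to j$ changes $V$ by $-(q_j-q_i)/C$.

Let $\Pi$ be the Gibbs distribution in which $V$ and the channels are independent, $V$ is a centered Gaussian of variance $k_BT/C$, and each channel has its resting distribution. We take the gating rates to be bounded and to obey detailed balance with respect to $\Pi$. Assumptions 2 and 3 are unchanged, with $n_i^0$ now the mean number of channels in state $i$ under $\Pi$.

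**Theorem 3 (noisy patch).** *Let $H(t)$ be the relative entropy of the state of this patch with respect to $\Pi$, and suppose $H(0)<\infty$. For every $N$,*

$$\frac{C\langle V(t)\rangle^2}{2k_BT}\le H(t)\le e^{2\Gamma t}\Big[H(0)+\frac{N\gamma}{C\Gamma}\Big].\tag{16}$$

Noise enters the bound as a seed for amplification, and leaves the exponent unchanged.

## VI. Discussion

We have shown that detailed balance caps the speed of conduction in the cable model. The cap holds for arbitrarily fast sensors, so it does not depend on whether the shot noise bound of Ref. [2] can be evaded.

Table I gives its size. The node-to-node delay quoted in Ref. [2] is about five times the least possible delay. The squid axon is about twelve times slower than Eq. (10) allows.

| Quantity | Squid axon | Myelinated fiber |
|---|---|---|
| $\gamma$ | 20 pS | 20 pS |
| $W$ | 127 mV | 150 mV |
| $T$ | 292 K | 310 K |
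| $D$ | 0.034 m²/s | 0.04 m²/s in the internode |
| $\Gamma$ | $5\times10^6$ s⁻¹ | $6.6\times10^6$ s⁻¹ |
| Theorem 1(a) | 410 m/s | 2 μs per 1 mm internode |
| Eq. (10), $\tau=1$ ms, $\ell=6$ | 260 m/s | |
| Observed | 21 m/s [16] | about 10 μs [2] |

*Table I. The squid values of $W$, $T$ and $D$ follow Ref. [16]. The other inputs are representative values.*

The design in Eq. (14) resembles a real sodium channel. Take $M=9$, $E=115$ mV and a capacitance of 1 μF/cm². The channel then half-activates 29 mV above rest, carries about 8 elementary charges, and has a density of about 450 per μm². Measured values are about 12 charges in muscle [17] and a few hundred channels per μm² in squid [18]. This agreement is only suggestive, since Theorem 2(b) is asymptotic and $L$ is only about 9.

The theorems also indicate how an axon could go faster. A cluster of $m$ channels that gate cooperatively, as proposed in Ref. [19], counts as one channel of conductance up to $m\gamma$. This raises the limit (8) by $\sqrt m$. Gating driven by ATP or by the permeating ions would violate assumption 1.

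Several questions remain open. We have not determined the exact constant in Eq. (13). For unsteady propagation we have only the factor $\sqrt2$ in place of $8/7$. Our treatment of noise covers a patch and not a whole cable. Finally, the model omits electrogenic pumps, non-ohmic pores and long-ranged extracellular fields.

## References

1. H. C. Berg and E. M. Purcell, Biophys. J. **20**, 193 (1977).
2. J. M. Betancourt and B. B. Machta, *Thermal fluctuations set fundamental limits on ion channel function*, arXiv:2604.03538.
3. S. J. Bryant and B. B. Machta, Phys. Rev. Lett. **131**, 068401 (2023).
4. A. L. Hodgkin, Phil. Trans. R. Soc. Lond. B **270**, 297 (1975).
5. R. H. Adrian, Proc. R. Soc. Lond. B **189**, 81 (1975).
6. C. B. Muratov, Biophys. J. **79**, 2893 (2000).
7. T. D. Sangrey, W. O. Friesen and W. B. Levy, J. Neurophysiol. **91**, 2541 (2004).
8. P. Crotty, T. Sangrey and W. B. Levy, J. Neurophysiol. **96**, 1237 (2006).
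9. *Physics of the propagating action potential*, arXiv:1711.03575.
10. G. Tong and R. Sepulchre, arXiv:2611.16915.
11. S. Luo, Y. Chen and Y. Cao, arXiv:2607.06997.
12. J. Schnakenberg, Rev. Mod. Phys. **48**, 571 (1976).
13. E. B. Davies, Amer. J. Math. **109**, 319 (1987).
14. W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
15. D. G. Aronson and H. F. Weinberger, Adv. Math. **30**, 33 (1978).
16. A. L. Hodgkin and A. F. Huxley, J. Physiol. **117**, 500 (1952).
17. B. Hirschberg, A. Rovner, M. Lieberman and J. Patlak, J. Gen. Physiol. **106**, 1053 (1995).
18. B. Hille, *Ion Channels of Excitable Membranes*, 3rd ed. (Sinauer, 2001).
19. B. Naundorf, F. Wolf and M. Volgushev, Nature **440**, 1060 (2006).
20. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).

---

# Supplemental Material

## S1. Introduction

Section S2 proves Theorem 1, Sections S3–S5 prove Theorem 2, and Section S6 proves Theorem 3. Two lemmas are collected in Section S7.

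### Notation and conventions

We write $y_+=\max(y,0)$. The coefficients are piecewise continuous, and $r$ and $c$ are bounded above and away from zero. Solutions are classical away from jumps in the coefficients, across which $V$ and the axial current are continuous. In Theorem 1 they have finite total free energy and square-integrable $\partial_xV$. Wherever a type is present, its occupancies are positive and sum to its resting density.

We use three standard inequalities [14, 20].

- **Hoeffding's lemma.** If $X$ has mean zero and lies in an interval of length $W$, then $\langle e^{tX}\rangle\le e^{t^2W^2/8}$ for all real $t$.
- **Pinsker's inequality.** Distributions with relative entropy $K$ are within $\sqrt{K/2}$ in total variation.
- **The entropy inequality.** If a distribution has relative entropy $H$ with respect to $\Pi$, then $\langle X\rangle\le H+\ln\langle e^X\rangle_\Pi$.

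## S2. The speed limit

### Free energy balance

Let $Q=\sum_iq_in_i$. From Eq. (3),

$$\partial_t\Phi-V\partial_tQ=k_BT\sum_i(\partial_tn_i)\ln\frac{n_i}{n_i^0e^{\beta q_iV}} .$$

For an instantaneous type, the logarithm is the same for all states. Its total density is conserved, so it contributes zero. For the other types, Eq. (2) and detailed balance turn the right side into

$$-k_BT\sum_{i<j}(k_{ij}n_i-k_{ji}n_j)\ln\frac{k_{ij}n_i}{k_{ji}n_j}\le0,$$

where the sum runs over pairs with nonzero rates. Thus $\partial_t\Phi\le V\partial_tQ$. Multiplying Eq. (1) by $V$ now gives Eq. (4).

### Proof of Theorem 1

In each of the three cases, Lemma 1 gives

$$P\le2\lambda\Phi+\mu cV^2.\tag{S1}$$

For case (b), use Lemma 1(b) with $\Theta=2\lambda=\beta\gamma W^2/4\ell$. Its hypothesis holds because $|V|(W-|V|)\le W^2/4$.

Fix $x\ge0$ and define the bounded weight

$$\psi(y)=\sqrt{\lambda-\mu}\;\Lambda\big(\min(y_+,x)\big).$$

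It vanishes for $y\le0$ and satisfies $\psi'^2\le(\lambda-\mu)rc$. Integrating by parts and completing the square,

$$\int e^{2\psi}V\partial_y(r^{-1}\partial_yV)\,dy=\int\frac{e^{2\psi}}r\Big[\psi'^2V^2-(\partial_yV+\psi'V)^2\Big]dy\le(\lambda-\mu)\int e^{2\psi}cV^2dy .$$

Let $\mathcal F=\int e^{2\psi}F\,dy$. A stimulus current $I_{\rm ext}$, supported where $\psi=0$, adds $VI_{\rm ext}$ to the right side of Eq. (4). Equations (4) and (S1) therefore give

$$\frac{d\mathcal F}{dt}\le2\lambda\mathcal F+\Big(\int VI_{\rm ext}\,dy\Big)_+ .$$

By Grönwall's inequality, $\mathcal F(t)\le Ae^{2\lambda t}$. Since $\psi(y)=\psi(x)$ for $y\ge x$, Eq. (6) follows. ∎

## S3. Sharpness of the speed limit

We prove Theorem 2(a). Take two instantaneous two-state channels with open conductance $\gamma$. The first has reversal potential $W/2$ and gains charge $q=4k_BT/W$ on opening. The second has reversal potential $-W/2$ and gains charge $-q$. Give each a resting open probability $p_0<1/2$ and a resting open density $n^0=c\Gamma/2\gamma$. The resting currents cancel.

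Equation (1) becomes a scalar equation,

$$\tilde c(V)\,\partial_tV=r^{-1}\partial_x^2V+I(V),$$

with smooth coefficients, $\tilde c\ge c$ and $I(0)=0$. The two open densities have slopes $\pm\beta qn^0(1-p_0)$ at rest. Hence

$$\tilde c(0)=c+2\beta q^2n^0(1-p_0)=c\,(2-p_0),$$

$$I'(0)=\gamma n^0\big[\beta qW(1-p_0)-2\big]=c\,\Gamma(1-2p_0).$$

Given $0<v<\sqrt{D\Gamma}$, choose $p_0$ so small that

$$v^2<\frac{4I'(0)}{r\,\tilde c(0)^2}=D\Gamma\,\frac{4(1-2p_0)}{(2-p_0)^2}.$$

Set $k_0=vr\tilde c(0)/2$. We can then choose $\delta>0$ with $m:=I'(0)-(k_0^2+\delta^2)/r>0$. With $\zeta=x-vt$, define

$$\underline V=\varepsilon e^{-k_0\zeta}\cos\delta\zeta\quad\text{for }|\delta\zeta|<\pi/2,$$

and $\underline V=0$ elsewhere. Inside its support,

$$r^{-1}\underline V''+v\,\tilde c(\underline V)\,\underline V'+I(\underline V)=\big(m+O(\varepsilon)\big)\underline V,$$

which is nonnegative for small $\varepsilon$. The corners at the ends of the support are convex, so $\underline V$ is a subsolution. By the comparison principle, a compactly supported initial condition above $\underline V$ gives a solution that stays above it. A fixed amount of free energy therefore travels at speed at least $v$. ∎

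## S4. Upper bound for steady impulses

We prove the upper bound in Eq. (13). The improvement over Theorem 1 comes from the fact that a channel delivers little power when $|V|$ is near $0$ or $W$.

### Reduction to a differential inequality

Let $\kappa=4/49$. For $u\ge0$ define

$$h(u)=\max\{u(1-u),\kappa\},\qquad a(u)=\tfrac27\big[1-\min(u,\tfrac{11}{12})^2\big],$$

and let $a_*=a(11/12)>0$ be the least value of $a$. Set

$$\ell=L-\ln L,\qquad\Theta_0=16\Gamma/\ell,\qquad\varepsilon=1/L,$$

with $L$ so large that $\varepsilon<a_*^2$.

Apply Lemma 1(b) with $\Theta=\Theta_0h(|V|/W)$. The coefficient of $cV^2$ there equals $\Theta_0/16hL$, which is at most $\varepsilon\Theta_0$. Therefore

$$P\le\Theta_0\big(h\,\Phi+\varepsilon cV^2\big).$$

For a steady impulse, put $K=1/rv^2$ and $Z=KVV'-\Phi$. Equation (4) becomes

$$Z'\ge KV'^2+cVV'-P.$$

Now rescale by

$$s=\Theta_0\xi,\qquad U=\frac VW,\qquad (z,\phi)=\frac{(Z,\Phi)}{K\Theta_0W^2},\qquad b=\frac{v^2}{D\Theta_0}.$$

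With dots denoting $d/ds$, we obtain

$$\dot z\ge\dot U^2+bU\dot U-h(|U|)\,\phi-\varepsilon bU^2,\qquad\phi=U\dot U-z\ge0.\tag{S2}$$

We claim that

$$b\,(1-\varepsilon/a_*^2)\le\kappa.\tag{S3}$$

This gives $v^2\le(64/49+o(1))D\Gamma/L$ uniformly over axons, which is the required bound. Suppose that (S3) fails. Since $a_*^2<\kappa$, we then also have $b>\kappa$ and $b(\kappa-\varepsilon)>\kappa^2$.

### The leading edge

Consider the largest interval $(-\infty,s_1)$, possibly the whole line, on which $|U|<1/12$. There $h=\kappa<b$, and $U$ is not identically zero. Let $Y=z-\kappa U^2$. Using $-h\phi\ge-b\phi$ in (S2) gives

$$\dot Y\ge bY+(\dot U-\kappa U)^2+\big[b(\kappa-\varepsilon)-\kappa^2\big]U^2 .$$

So $e^{-bs}Y$ is nondecreasing, and it increases strictly wherever $U\ne0$. By Eq. (12) it tends to zero as $s\to-\infty$. Hence there is a point $s_0$ at which $U\ne0$ and

$$z>\kappa U^2\ge a(|U|)^2U^2 .$$

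Since (S2) is unchanged by $U\to-U$, we may assume $U(s_0)>0$.

### The voltage cannot stop rising

As long as $z>a(U)^2U^2$, the constraint $\phi\ge0$ gives $\dot U>a_*^2U$. Suppose that $z=a^2U^2$ at some first point after $s_0$. At that point $U>0$ and $\rho:=\dot U/U\ge a^2$. Taking left derivatives and using (S2),

$$\frac{d}{ds}\big(z-a^2U^2\big)\ge\rho U^2\Big[\rho+\frac{ha^2}\rho-h+b-\frac{\varepsilon b}\rho-2a^2-2Uaa'\Big].$$

The minimum of $\rho+ha^2/\rho-h$ over $\rho\ge a^2$ is $a^2-(\sqrt h-a)_+^2$. The bracket is therefore at least

$$b\,(1-\varepsilon/a_*^2)-\big[a^2+2Uaa'+(\sqrt h-a)_+^2\big].$$

This is positive by Lemma 2 and the failure of (S3). But a function cannot have a positive left derivative at the point where it first falls to zero.

Thus $z>a^2U^2$ for all $s\ge s_0$, and $U$ grows at least as fast as $e^{a_*^2s}$. This contradicts boundedness and proves (S3). ∎

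## S5. The two-state axon

We prove the lower bound in Eq. (13).

### Setup

Set

$$M=L+2\ln L,\qquad E=W(1-M^{-2}),\qquad d=(W-E)/E,$$

so that $1+1/d=M^2$. Use an instantaneous two-state channel with open conductance $\gamma$, reversal potential $E$, and the charge and density in Eq. (14). With $u=V/E$, its open probability is

$$p(u)=\big[1+e^{M(1-4u)}\big]^{-1},\qquad p_0:=p(0)<e^{-M}.$$

Add a leak with reversal potential $-dE$ and total conductance $\gamma\nu p_0/d$. The resting currents cancel, and the reversal potentials span $W$.

Let $\omega_0=\beta\gamma E^2/16M=(1+o(1))\Gamma/L$. Then $\nu q=cE/2$ and $\gamma\nu=2c\omega_0$. For large $L$,

$$G=\gamma\nu p_0M^2\le2c\,\Gamma Me^{-M}=\frac{2M}{L^2}\,\frac c\tau\le\frac c\tau ,$$

so the resting time constant is at least $\tau$. Equation (1) reads

$$\hat c(u)\,\partial_tu=D\,\partial_x^2u+\omega_0f(u),$$

$$\hat c=1+\tfrac12p'(u),\qquad f=2p(u)(1-u)-2p_0(1+u/d).$$

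Since $p\ge p_0$ on $[0,1]$, we have $f\ge-\eta u$ there, where $\eta=2p_0M^2\to0$.

### Equilibria

We have $f(0)=0$ and $f'(0)=2p_0[4M(1-p_0)-M^2]$, which is negative for $M>4$. The resting state is therefore linearly stable.

On $[0,1)$, $f$ has the sign of $\chi(u)-\chi(0)$, where $\chi=\ln[p\,(1-u)/(u+d)]$. The derivative $\chi'$ has the sign of

$$4M(1-p)(1-u)(u+d)-(1+d).$$

The first term is strictly log-concave, so $\chi$ increases on at most one interval. For large $M$ we also have $f(1/2)>0>f(1)$. Thus $f$ has exactly two zeros $u_-<u_+$ in $(0,1)$. It is negative on $(0,u_-)$ and positive on $(u_-,u_+)$.

### Existence of a front

A wave of speed $\sigma\sqrt{D\omega_0}$, with $\sigma>0$, obeys $u''=\sigma\hat c\,u'-f$ in the variable $(vt-x)\sqrt{\omega_0/D}$. The origin is a saddle. As long as $j=u'$ is positive, its unstable branch in $u>0$ satisfies

$$\frac{dj}{du}=\sigma\hat c-\frac fj .\tag{S4}$$

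On $(0,u_-]$ this gives $j\ge\sigma u$.

Call $\sigma$ *slow* if $j$ reaches zero inside $(u_-,u_+)$, and *fast* if the branch reaches $u_+$ with $j>0$. Both conditions describe transversal crossings, so they define disjoint open sets. Every large $\sigma$ is fast, because $j(u_-)\ge\sigma u_-$ and $d(j^2/2)/du\ge-f$. Above any slow value there is therefore a value that is neither slow nor fast. Its trajectory connects $0$ to $u_+$ and is a front.

The leading edge of a front grows with the positive root $k$ of $k^2=\sigma\hat c(0)k-f'(0)$. Since $k>\sigma$, the growth rate in $\xi$ is $k\sigma\omega_0>v^2/D$. Also $\Phi=O(V^2)$. Hence Eq. (12) holds, and the front is a steady impulse.

### Speed of the front

It remains to show that every fixed $\sigma\in(0,1)$ is slow once $M$ is large. Choose $\delta>0$ with $\sigma(\tfrac34+\delta)<\tfrac34-2\delta$, and put $u_1=\tfrac14+\delta$ and $u_2=1-\delta$.

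On $[u_1,u_2]$ we have $f\to2(1-u)$ and $\hat c\to1$ uniformly. For large $M$, therefore,

$$f>(1+\sigma\hat c)(u_2-u)\quad\text{on }[u_1,u_2].\tag{S5}$$

In particular $[u_1,u_2]\subset(u_-,u_+)$. Suppose that $\sigma$ is not slow, so that $j>0$ on $(0,u_2]$.

First compare $j$ with $j_1=\sigma(u+p/2)+\eta u/\sigma$. Near $u=0$ we have $j<j_1$. At a first contact, (S4) and $j_1>\sigma u$ would give

$$\frac{dj}{du}\le\sigma\hat c+\frac{\eta u}{j_1}<\sigma\hat c+\frac\eta\sigma=\frac{dj_1}{du},$$

which is impossible. Thus, for large $M$,

$$j(u_1)<\sigma(\tfrac34+\delta)+\eta/\sigma<u_2-u_1 .$$

Next compare $j$ with $u_2-u$. At a first contact in $(u_1,u_2)$, (S4) and (S5) would give $dj/du<-1$, which is again impossible. So $j(u_2)\le0$, a contradiction.

Hence $\sigma$ is slow, and there is a front faster than $\sigma\sqrt{D\omega_0}=(\sigma+o(1))v_\tau$. Letting $\sigma\to1$ completes the proof of Theorem 2. ∎

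## S6. The noisy patch

We prove Theorem 3. Gating alone preserves $\Pi$, so it cannot increase $H$. Its generator is bounded, so the Trotter product of gating steps and steps of Eq. (15) converges in total variation to the full dynamics. Relative entropy is lower semicontinuous. It therefore suffices to prove, with gating frozen, that

$$\frac{dH}{dt}\le2\Gamma H+\frac{2N\gamma}C .\tag{S6}$$

With gating frozen, configurations with $g=0$ also have $J=0$ and do not evolve. Every other configuration follows an Ornstein–Uhlenbeck flow. At positive times this flow has a smooth density with finite variance and finite Fisher information.

Let $w$ be the density relative to $\Pi$, and let $\theta=\partial_V\ln w$. The generator is

$$\frac{g}{\beta C^2}\big(\partial_V^2-\beta CV\partial_V\big)+\frac JC\,\partial_V ,$$

and its first term is symmetric under $\Pi$. Hence

$$\frac{dH}{dt}=-\frac{\langle g\theta^2\rangle}{\beta C^2}+\frac{\langle J\theta\rangle}C .$$

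Gaussian integration by parts gives

$$\langle J\theta\rangle=\beta C\langle JV\rangle,\qquad\langle gV\theta\rangle=\beta C\langle gV^2\rangle-\langle g\rangle .$$

Using $\theta^2\ge2\beta CV\theta-(\beta CV)^2$, we obtain

$$\frac{dH}{dt}\le\beta\langle P\rangle+\frac{2\langle g\rangle}C,\qquad P=V(J-gV).$$

Under $\Pi$ the channels are independent of each other and of $V$. Let $y_i=\beta\gamma_iV(E_i-V)/2\Gamma$. Applying $X\le e^{X-1}$ to the factor from each channel gives

$$\big\langle e^{\beta P/2\Gamma}\,\big|\,V\big\rangle_\Pi\le\exp\sum_in_i^0(e^{y_i}-1)\le1,$$

where the last step is Eq. (S8) below. The entropy inequality now gives $\beta\langle P\rangle\le2\Gamma H$. Since $g\le N\gamma$, this proves (S6), and with it the second inequality in Eq. (16).

The first inequality in Eq. (16) is the entropy inequality with $X=\beta C\langle V\rangle V$. ∎

## S7. Technical Lemmas

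### The power supplied by channels

> **Lemma 1.** Under assumptions 2 and 3, the following hold for every voltage and all occupancies.
>
> (a) $P\le2\Gamma\Phi$.
>
> (b) If $G\le c/\tau$, and $\Theta,\ell>0$ satisfy $\beta\gamma|V|(W-|V|)\le\ell\Theta$, then
> $$P\le\Theta\Phi+\frac{16\Gamma e^\ell}{\Theta\ell^2\tau}\,cV^2 .$$
>
> (c) For every $\lambda>0$, $\;P\le2\lambda\Phi+\beta\nu\Delta^2V^2/16\lambda$.

We may assume $G>0$, since otherwise $P=0$. For $\Theta>0$ let $y_i=\beta\gamma_iV(E_i-V)/\Theta$. Young's inequality states that $Xy\le X\ln X-X+e^y$. Taking $X=n_i/n_i^0$ and summing with weights $n_i^0$ gives

$$P\le\Theta\Phi+\Theta k_BT\sum_in_i^0(e^{y_i}-1).\tag{S7}$$

(a) Take $\Theta=2\Gamma$, so that $y_i=(\gamma_i/\gamma)\,8V(E_i-V)/W^2$. By convexity, $e^{ty}-1\le t(e^y-1)$ for $0\le t\le1$. Therefore

$$\sum_in_i^0(e^{y_i}-1)\le\frac G\gamma\Big[e^{-8V^2/W^2}\sum_i\frac{\gamma_in_i^0}{G}\,e^{8VE_i/W^2}-1\Big]\le0.\tag{S8}$$

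For the last step, note that the weights $\gamma_in_i^0/G$ form a probability distribution. Under it, $E_i$ has mean zero and lies in an interval of length $W$. Hoeffding's lemma bounds the inner sum by $e^{8V^2/W^2}$.

(b) Let $x_i=\beta\gamma_iVE_i/\Theta$, so that $\sum_in_i^0x_i=0$. We have $y_i\le x_i$. Since $|E_i|\le W$, the hypothesis also gives $y_i\le\ell$. Put $m_i=\min(x_i,\ell)$, and note that $|m_i|\le|x_i|$. The function

$$\frac{e^y-1-y}{y^2}=\int_0^1(1-t)e^{ty}dt$$

is increasing. Hence

$$e^{y_i}-1-x_i\le e^{m_i}-1-m_i\le\frac{e^\ell}{\ell^2}\,x_i^2 .$$

The last term of (S7) is therefore at most

$$\frac{e^\ell}{\ell^2}\,\frac{\beta V^2}{\Theta}\sum_in_i^0\gamma_i^2E_i^2\le\frac{e^\ell}{\ell^2}\,\frac{16\Gamma}{\Theta}\,GV^2,$$

and $G\le c/\tau$ gives the claim.

(c) By assumption 2, $P\le V\sum_i\gamma_iE_i(n_i-n_i^0)$. Let the gated types have densities $\nu_a$ and relative entropies $K_a$ from their resting distributions. Then $\beta\Phi=\sum_a\nu_aK_a$. Pinsker's inequality and the Cauchy–Schwarz inequality give

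$$P\le|V|\Delta\sum_a\nu_a\sqrt{K_a/2}\le|V|\Delta\sqrt{\beta\nu\Phi/2}\le2\lambda\Phi+\frac{\beta\nu\Delta^2V^2}{16\lambda}.\qquad∎$$

### The barrier inequality

> **Lemma 2.** The functions $h$ and $a$ of Section S4 satisfy
> $$a^2+2uaa'+(\sqrt h-a)_+^2\le\kappa\qquad(u\ge0),$$
> with either one-sided derivative at $u=11/12$.

Where $h=\kappa$, this follows from $a'\le0$ and $0<a\le\sqrt\kappa$.

Where $h>\kappa$, we have $u<11/12$, and so $a^2+2uaa'=\kappa(1-6u^2+5u^4)$. It is then enough to show that

$$\tfrac72\sqrt{u(1-u)}\le R(u):=1-u^2+u\sqrt{6-5u^2}\qquad\text{on }[0,1].$$

The function $R$ is concave, because

$$R''=-2-15u(6-5u^2)^{-1/2}-25u^3(6-5u^2)^{-3/2}<0.$$

For every $t>0$, the left side is at most the linear function $\tfrac74[tu+(1-u)/t]$. By concavity, it suffices to compare this line with $R$ at the endpoints of each interval below.

| Interval | $t$ | Values of the line at the endpoints |
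|---|---|---|
| $[0,1/4]$ | $2$ | $7/8,\ 49/32$ |
| $[1/4,2/5]$ | $3/2$ | $49/32,\ 7/4$ |
| $[2/5,3/4]$ | $1$ | $7/4,\ 7/4$ |
| $[3/4,1]$ | $1/2$ | $49/32,\ 7/8$ |

All the comparisons hold, since $R(0)=R(1)=1$ and

$$R(\tfrac14)=\frac{15+\sqrt{91}}{16}>\frac{49}{32},\qquad R(\tfrac25)=\frac{21+2\sqrt{130}}{25}>\frac74,\qquad R(\tfrac34)=\frac{7+3\sqrt{51}}{16}>\frac74 .\qquad∎$$
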